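\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\ILP}{I_{\alpha}^{\mathrm{LP}}}
\newcommand{\CLP}{C_{\alpha}^{\mathrm{LP}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Polynomial-Time Approximation Schemes for the Lapidoth--Pfister Capacity and Mutual Information of Any Fixed Order Below $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

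\begin{abstract}
For orders $\alpha<1/2$, the Lapidoth--Pfister mutual information (MI) is the value of a nonconvex problem, alternating optimization (AO) can stop far from that value, and the Lapidoth--Pfister capacity can differ from the $\alpha$-capacity. This paper shows that both quantities admit deterministic polynomial-time approximation schemes. For every fixed $\alpha\in(0,1/2)$ and fixed $\eps>0$, a branching form of AO computes them to relative error $\eps$, for every finite channel and input distribution, using a number of real operations polynomial in the alphabet sizes. The degree of the polynomial depends only on $\alpha$ and $\eps$, and it is very large. The main tool is a covering inequality that turns the optimality of an unknown minimizer into an explicit list of candidate marginals. We also characterize the channels on which the two capacities agree.
\end{abstract}

\section{Introduction}
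The Lapidoth--Pfister mutual information (MI) $\ILP(X;Y)$ \cite{LP,TH} is the R\'enyi divergence of order $\alpha$ from a joint distribution to the nearest product distribution. It arises in the error exponents of testing against independence. Its maximum over the input distributions of a channel is the \textit{Lapidoth--Pfister capacity} $\CLP$. The Sibson, Arimoto, and Augustin--Csisz\'ar MI have one common maximum, the $\alpha$-capacity $C_\alpha$ \cite{Csiszar}, and $\CLP$ takes the same value when $\alpha>1$ \cite{AM}.

Arimoto's alternating optimization (AO) algorithm computes $C_\alpha$ \cite{Arimoto}; see \cite{CTL} for recent nonasymptotic results. Kamatsuka, Kazama, and Yoshida \cite{KKY} gave AO algorithms for the Lapidoth--Pfister quantities. They proved global convergence for the MI when $\alpha\ge 1/2$ and for the capacity when $\alpha>1$. Tsai \textit{et al.} \cite{TWCL} and Burri \cite{Burri} then obtained linear rates for the MI when $\alpha>1/2$. These guarantees end at $1/2$, where the problem ceases to be convex \cite{LP}, and Tsai \textit{et al.} \cite[Sec.~2]{TWCL} point out that no algorithm is known to solve it for smaller orders. For those orders the capacity has a nonconvex problem inside a maximization. Table~\ref{tab} shows the situation.

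\begin{table}[t]
\caption{Guarantees for the Lapidoth--Pfister MI and capacity}
\label{tab}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Order & $\ILP(X;Y)$ & $\CLP$\\
\midrule
$(1,\infty)$ & AO \cite{KKY,TWCL,Burri} & $=C_\alpha$ \cite{AM}, AO \cite{KKY}\\
$[1/2,1)$ & AO \cite{KKY,TWCL,Burri} & $=C_\alpha$ (Proposition~\ref{prop:compare})\\
$(0,1/2)$ & Approximation scheme & Approximation scheme\\
 & (\textbf{Theorem~\ref{thm:MI}}) & (\textbf{Theorem~\ref{thm:cap}})\\
\bottomrule
\end{tabular}
\end{table}

The difficulty has a counterpart in approximation algorithms. The number $e^{-(1-\alpha)\ILP(X;Y)}$ is the $\ell_{1/(1-\alpha)}\to\ell_{1/\alpha}$ norm of the matrix with entries $p_{X,Y}(x,y)^\alpha$. For $\alpha<1/2$ this is a hypercontractive norm, to which the algorithm for nonnegative matrices in \cite{BV} does not apply. Published methods for such norms require a contraction condition on the matrix \cite{GHT}, give additive guarantees for special exponents \cite{ABH}, or lose a power of the dimension $n$ (see \cite{BGGLT,HT}). Losing a factor $n^{c}$ means an error of order $c\log n$ in the MI. However small the constant $c$ is, this says nothing about a channel whose capacity is $o(\log n)$. The errors in this paper are instead proportional to the quantity being computed.

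Our contributions are the following.
\begin{itemize}
\item We prove a covering inequality (Theorem~\ref{thm:cover}). It converts any joint distribution into a list of candidate marginals that approximate those of every near-minimizer, on average and after the near-minimizer is split into pieces.
\item For fixed $\alpha\in(0,1/2)$ and $\eps\in(0,1]$, we compute $\ILP(X;Y)$ and $\CLP$ to relative error $\eps$ with polynomially many real operations (Theorems~\ref{thm:MI} and~\ref{thm:cap}). The algorithms also return a near-optimal product distribution and a near-optimal input distribution. They need no assumption on the finite channel. The degree of the polynomial is $\exp(O(J^2\log^2J))$, where $J=\lceil 4/(\alpha\eps)\rceil$, so these are complexity results rather than practical methods.
\item We show that $1/2$ is the exact threshold for the identity $\CLP=C_\alpha$ to hold on all channels, and we give a criterion for equality below it (Section~\ref{sec:compare}).
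\end{itemize}

Several ideas are borrowed. Conditioning until an entropy potential stops decreasing is the principle of global correlation rounding \cite{BRS,RT}, which Barak \textit{et al.} \cite{BKS} applied to polynomials with nonnegative coefficients. Our lists are built by fixing symbols and propagating through a channel, as in the densest-subgraph algorithm of Bhaskara \textit{et al.} \cite{BCCFV}. The entropic view of hypercontractivity is from \cite{AG,Nair}, and the outer loop for the capacity is the multiplicative weights method \cite{FS}. The new ingredient is the induction in Theorem~\ref{thm:cover}, which gradually raises the price charged for the information revealed by conditioning.

\section{Preliminaries}
Let $\cX$ and $\cY$ be finite alphabets with $|\cX|\ge2$, and put $n:=\max\{|\cX|,|\cY|\}$. We write $W=p_{Y|X}$ for the channel and $P=p_XW$ for the joint distribution. A joint distribution $Q$ has marginals $Q_X,Q_Y$ and conditionals $Q_{Y|X},Q_{X|Y}$. A conditional distribution given a symbol of probability zero is taken to be uniform. The Kullback--Leibler divergence is $D(\cdot\|\cdot)$, and $I(Q):=D(Q\|Q_XQ_Y)$. Logarithms are natural. A \textit{real operation} is an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$. From now on,
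\begin{align*}
\alpha\in(0,1),\qquad \ab:=1-\alpha,\qquad \rho:=\ab/\alpha .
\end{align*}

\begin{definition}
With $D_\alpha(p\|q):=-\frac1{\ab}\log\sum_zp(z)^\alpha q(z)^{\ab}$, let
\begin{align}
\ILP(X;Y)=\ILP(p_X,W)&:=\min_{q_X,q_Y}D_\alpha(P\|q_Xq_Y),\\
\CLP&:=\max_{p_X}\ILP(p_X,W),\\
C_\alpha&:=\max_{p_X}\min_{q_Y}D_\alpha(P\|p_Xq_Y).\label{eq:Calpha}
\end{align}
\end{definition}

As in \cite{KKY}, we start from a characterization in terms of Shannon quantities.

\begin{prop}[{\cite[Lemma 8]{LP}}]\label{prop:LP}
Let $L(Q):=\alpha D(Q\|P)+\ab I(Q)$. Then
\begin{align}
L^*:=\min_QL(Q)=\ab\,\ILP(X;Y).
\end{align}
\end{prop}

For $Q\ll P$, we call $\Delta(Q):=L(Q)-L^*\ge0$ the \textit{deficit} of $Q$. When $D_\alpha(P\|q_Xq_Y)<\infty$, let $r[q_X,q_Y]$ be the joint distribution proportional to $P^\alpha(q_Xq_Y)^{\ab}$. Expanding the logarithms gives
\begin{align}
&\alpha D(Q\|P)+\ab D(Q\|q_Xq_Y)\notag\\
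&\qquad=D(Q\|r[q_X,q_Y])+\ab D_\alpha(P\|q_Xq_Y).\label{eq:AO}
\end{align}
Thus AO on the left-hand side alternates between forming $r[q_X,q_Y]$ and taking its two marginals.

Every random distribution in this paper takes finitely many values. If $Q'$ is random with $\E Q'=Q\ll R$, then
\begin{align}
\E D(Q'\|R)=D(Q\|R)+\E D(Q'\|Q).\label{eq:comp}
\end{align}

\begin{lemma}\label{lem:mix}
If $\E Q'=Q\ll P$, then
\begin{align}
\E\Delta(Q')&=\Delta(Q)+\E D(Q'\|Q)\notag\\
&\quad-\ab\,\E\bigl[D(Q'_X\|Q_X)+D(Q'_Y\|Q_Y)\bigr].
\end{align}
\end{lemma}
\begin{proof}
Write $I(Q')=D(Q'\|Q_XQ_Y)-D(Q'_X\|Q_X)-D(Q'_Y\|Q_Y)$, and apply \eqref{eq:comp} with $R=P$ and with $R=Q_XQ_Y$.
\end{proof}

\section{Variational Characterizations and a Covering Inequality}

\subsection{Characterization of the Capacity}
For a distribution $q$ on $\cY$, put
\begin{align}
k_q(x):=\Bigl(\sum_yW(y|x)^\alpha q(y)^{\ab}\Bigr)^{1/\alpha}\in[0,1].
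\end{align}
The $\alpha$-capacity is the radius of the channel about a single center \cite{Csiszar}. For the Lapidoth--Pfister capacity the center is random.

\begin{prop}\label{prop:dual}
Let $\alpha\in(0,1)$. Then
\begin{align}
e^{-\rho\ILP(p_X,W)}&=\max_q\sum_xp_X(x)k_q(x),\label{eq:k}\\
e^{-\rho\CLP}&=\max_{\mathsf q}\min_x\E\,k_{\mathsf q}(x),\label{eq:dual}
\end{align}
where $\mathsf q$ ranges over random distributions on $\cY$. Moreover, $\rho\,\CLP\le\log|\cX|$, and $\CLP$ is additive for product channels.
\end{prop}
\begin{proof}
See Appendix~\ref{app:dual}.
\end{proof}

\subsection{The Covering Inequality}
Fix an integer $T\ge2$. To each joint distribution $\mu$ we attach lists $\cM_0(\mu),\cM_1(\mu),\dots$ of joint distributions.

\begin{definition}\label{def:lists}
The list $\cM_0(\mu)$ consists of $\mu$ and the distributions $\mathbf 1_x\,\mu_{Y|X}$ for $x\in\cX$, where $\mathbf 1_x$ is the point mass at $x$. A \textit{move of level $i$} replaces the current distribution $\mu'$ by
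\begin{align}
\nu_X\,\mu'_{Y|X}\quad\text{or}\quad\nu_Y\,\mu'_{X|Y},\qquad\text{where }\nu\in\cM_i(\mu').
\end{align}
The list $\cM_{i+1}(\mu)$ consists of the results of all sequences of $T$ moves of level $i$ that start from $\mu$.
\end{definition}

A move keeps the forward or the reverse channel and changes its input. By induction $\mu\in\cM_i(\mu)$ for all $i$, so a move may leave a distribution unchanged. Hence $\cM_{i+1}(\mu)$ also contains the results of fewer than $T$ moves.

\begin{definition}
A \textit{cover} of $Q_X$ from a list $\cM$ is a random pair $(\pi,\nu)$ of distributions on $\cX$ such that $\E\pi=Q_X$ and $\nu$ is always the $X$-marginal of a member of $\cM$. Its \textit{mismatch} and \textit{rate} are
\begin{align}
\phi_X:=\E D(\pi\|\nu),\qquad\sigma_X:=\E D(\pi\|Q_X).
\end{align}
Covers of $Q_Y$ and the numbers $\phi_Y,\sigma_Y$ are defined likewise.
\end{definition}

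\begin{theorem}[Covering inequality]\label{thm:cover}
Let $\alpha\in(0,1)$, $\zeta>0$, and $T\ge2$. Put
\begin{align*}
\tau:=\frac1{(3/2)^T-1},\quad c_i:=1+\zeta+i\tau,\quad\lambda_i:=\zeta(1+\zeta)^i.
\end{align*}
For every $i\ge0$ and all $Q,\mu$ with $Q\ll P$ and $Q\ll\mu$, there are covers of $Q_X$ and $Q_Y$ from $\cM_i(\mu)$ such that
\begin{align}
&\ab\bigl[\phi_X+\phi_Y+\lambda_i(\sigma_X+\sigma_Y)\bigr]\notag\\
&\qquad\le c_iD(Q\|\mu)+\lambda_i\Delta(Q)+\zeta L^*.\label{eq:cover}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

\begin{remark}
The theorem addresses the reason why AO breaks down at $1/2$. Let $Q$ minimize $L$, and let $\mu'=r[\mu_X,\mu_Y]$. By \eqref{eq:AO},
\begin{align*}
&D(Q\|\mu')+\bigl(\ab D_\alpha(P\|\mu_X\mu_Y)-L^*\bigr)\\
&\quad=\ab\bigl[D(Q_X\|\mu_X)+D(Q_Y\|\mu_Y)\bigr]\le2\ab D(Q\|\mu).
\end{align*}
This telescopes only when $2\ab\le1$. In \eqref{eq:cover}, the factor $2\ab$ is replaced by $c_i$, which can be kept close to $1$. In exchange, $Q$ is split into pieces. The splitting is nearly harmless when the \textit{price} $\lambda_i$ is large, because the rates must then be small.
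\end{remark}

\section{Branching AO Algorithms}
In this section, $\alpha\in(0,1/2)$ and $\eps\in(0,1]$.

\subsection{Algorithm for the Lapidoth--Pfister MI}
Set
\begin{align}
J&:=\Bigl\lceil\frac4{\alpha\eps}\Bigr\rceil,& h&:=\lceil2J\log J\rceil,\notag\\
m&:=(J+1)h,& T&:=\lceil\log_{3/2}(1+mJ)\rceil.\label{eq:par}
\end{align}
Algorithm~\ref{alg:MI} performs $J$ rounds of AO. Where plain AO takes the two marginals of $\mu$, it tries every pair of marginals from a list attached to $\mu$.

\begin{algorithm}[h]
\caption{Branching AO for $\ILP(X;Y)$}\label{alg:MI}
\begin{algorithmic}[1]
\State $\cR_0\gets\{P\}$
\For{$j=0,\dots,J-1$}
\State $i_j\gets(J+1-j)h$, \ $\cR_{j+1}\gets\emptyset$
\ForAll{$\mu\in\cR_j$ and $\nu,\nu'\in\cM_{i_j}(\mu)$}
\State evaluate $D_\alpha(P\|\nu_X\nu'_Y)$
\State if it is finite, add $r[\nu_X,\nu'_Y]$ to $\cR_{j+1}$
\EndFor
\EndFor
\State \Return the pair $(\hat q_X,\hat q_Y)$ with the least value seen
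\end{algorithmic}
\end{algorithm}

\subsection{Algorithm for the Lapidoth--Pfister Capacity}
Let $M:=|\cX|$, let $u$ be uniform on $\cX$, and set
\begin{align}
\beta:=\frac{\eps}{2M},\quad N:=\Bigl\lceil\frac{8M^4\log M}{\beta^4}\Bigr\rceil,\quad\theta:=\sqrt{\frac{8\log M}{N}}.\label{eq:par2}
\end{align}
Algorithm~\ref{alg:cap} alternates between a new center and a new input distribution. The normalization $B$ keeps the error relative even when the capacity is very small.

\begin{algorithm}[h]
\caption{Approximation of $\CLP$}\label{alg:cap}
\begin{algorithmic}[1]
\State $w_1\gets u$
\For{$t=1,\dots,N$}
\State $p_t\gets(1-\beta)w_t+\beta u$
\State $q_t\gets$ the output $\hat q_Y$ of Algorithm~\ref{alg:MI} on $p_tW$
\State $\ell_t\gets1-k_{q_t}$, \ $f_t\gets\sum_xp_t(x)\ell_t(x)$
\State if $f_1=0$, stop and return $\hat C=0$ and $\hat p=u$
\State $B\gets2M^2f_1/\beta$
\State $w_{t+1}(x)\propto w_t(x)\exp(\theta\ell_t(x)/B)$
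\EndFor
\State choose $t$ with the largest $f_t$
\State \Return $\hat C=-\frac1\rho\log(1-f_t)$ and $\hat p=p_t$
\end{algorithmic}
\end{algorithm}

\subsection{Global Approximation Properties}
The next two theorems are the main results.

\begin{theorem}\label{thm:MI}
Let $\alpha\in(0,1/2)$ and $\eps\in(0,1]$. For every joint distribution $P$ on $\cX\times\cY$, the output of Algorithm~\ref{alg:MI} satisfies
\begin{align}
\ILP(X;Y)\le D_\alpha(P\|\hat q_X\hat q_Y)\le(1+\eps)\ILP(X;Y).
\end{align}
The algorithm uses at most $n^{K}$ real operations, where $K=\exp(O(J^2\log^2J))$ and $J=\lceil4/(\alpha\eps)\rceil$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:MI}.
\end{proof}

\begin{theorem}\label{thm:cap}
Let $\alpha\in(0,1/2)$ and $\eps\in(0,1]$. For every channel $W$ from $\cX$ to $\cY$, the output of Algorithm~\ref{alg:cap} satisfies
\begin{gather}
(1-\eps)\CLP\le\hat C\le(1+\eps)\CLP,\\
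\ILP(\hat p,W)\ge(1-2\eps)\CLP.
\end{gather}
The algorithm uses $O(\eps^{-4}n^{K+8}\log n)$ real operations, with $K$ as in Theorem~\ref{thm:MI}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

\begin{remark}
The AO algorithm of \cite{KKY} that minimizes over $q_X$ and $q_Y$ in turn never increases $D_\alpha(P\|q_Xq_Y)$. Theorem~\ref{thm:MI} therefore supplies an initial point from which all its iterates are within a factor $1+\eps$ of the global minimum.
\end{remark}

\section{Comparison with $\alpha$-Capacity}\label{sec:compare}
The capacity algorithms compared in \cite{KKY} all target the same number. This section determines how far that coincidence extends below order $1$.

\begin{prop}\label{prop:compare}
For every finite channel, the following holds.
\begin{enumerate}
\item If $\alpha\in[1/2,1)$, then $\CLP=C_\alpha$.
\item If $\alpha\in(0,1/2)$, then $C_{1/2}/\rho\le\CLP\le C_\alpha$.
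\item For $\alpha\in(0,1)$, we have $\CLP=C_\alpha$ if and only if some maximizer $p_X$ in \eqref{eq:Calpha}, with its minimizer $q_Y$, satisfies
\begin{align}
D(Q\|r)\ge\ab\bigl[D(Q_X\|p_X)+D(Q_Y\|q_Y)\bigr]\label{eq:hyper}
\end{align}
for all $Q\ll P$. Here $P=p_XW$ and $r=r[p_X,q_Y]$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

\begin{example}
Let $\alpha<1/2$ and let $W$ be the noiseless channel on $M$ symbols. Then $k_q(x)=q(x)^\rho$ with $\rho>1$, so the maximum in \eqref{eq:k} is $\max_xp_X(x)$. Hence $\CLP=(\log M)/\rho$, whereas $C_\alpha=\log M$. The threshold $1/2$ and the lower bound in part 2 are thus sharp. For the uniform input, plain AO started from the uniform pair never moves. It reports $\log M$, which is $\rho$ times the correct value.
\end{example}

\begin{example}
Let $\alpha<1/2$ and let $W$ be the binary symmetric channel with crossover probability $\delta\in(0,1/2)$. The unique optimal $p_X$ and $q_Y$ in \eqref{eq:Calpha} are uniform. The distribution $r$ is doubly symmetric with correlation $(z-1)/(z+1)$, where $z=((1-\delta)/\delta)^\alpha$. By the two-point inequality \cite{Bonami} in its entropic form \cite{Nair}, \eqref{eq:hyper} holds exactly when this correlation is at most $\alpha/\ab$. Hence $\CLP=C_\alpha$ if and only if $z\le1/(1-2\alpha)$.
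\end{example}

\section{Conclusion}
Although AO loses its global guarantee below order $1/2$, the Lapidoth--Pfister MI and capacity of any such fixed order can be approximated to any fixed relative error with polynomially many real operations. We have not obtained a running time polynomial in $1/\eps$, or a polynomial-time guarantee of fixed additive error, and we prove no hardness result that excludes either.

\appendices
\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}
For fixed $q$, H\"older's inequality gives
\begin{align*}
\max_{q_X}\sum_x\bigl(p_X(x)k_q(x)\bigr)^\alpha q_X(x)^{\ab}=\Bigl(\sum_xp_X(x)k_q(x)\Bigr)^\alpha.
\end{align*}
Equivalently,
\begin{align}
\min_{q_X}D_\alpha(P\|q_Xq)=-\frac1\rho\log\sum_xp_X(x)k_q(x),\label{eq:partial}
\end{align}
which proves \eqref{eq:k}. The convex hull of the vectors $k_q$ is compact. The minimax theorem, applied to this hull and the simplex of input distributions, gives \eqref{eq:dual}. Choosing $q=W(\cdot|x)$ for a most likely input $x$ shows that \eqref{eq:k} is at least $1/|\cX|$.

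Consider a product channel. Independent optimal centers in \eqref{eq:dual} show that its capacity is at most the sum of the two capacities. For the converse, use a product of optimal inputs, so that $P=P_1P_2$. Under any $Q\ll P$,
\begin{align*}
I(X_1X_2;Y_1Y_2)\ge I(X_1;Y_1)+I(X_2;Y_2|X_1Y_1).
\end{align*}
With the chain rule for $D(Q\|P_1P_2)$, this yields
\begin{align*}
L(Q)\ge L_1(Q_{X_1Y_1})+\E L_2(Q_{X_2Y_2|X_1Y_1})\ge L_1^*+L_2^*,
\end{align*}
where $L_1,L_2$ are the functionals for $P_1,P_2$. Proposition~\ref{prop:LP} completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}
We use induction on $i$, for all pairs $(Q,\mu)$ at once. The constant pair $(Q_X,\mu_X)$ is a cover from every $\cM_i(\mu)$, which we call the \textit{trivial cover}. It has rate $0$ and mismatch $D(Q_X\|\mu_X)$. The same applies to $Y$.

\textit{Base case.} Cover $Q_X$ trivially. Cover $Q_Y$ by the pair $(Q_{Y|X}(\cdot|x),\mu_{Y|X}(\cdot|x))$ with $x\sim Q_X$. Then $\phi_X+\phi_Y=D(Q\|\mu)$ and $\sigma_X+\sigma_Y=I(Q)$. Since $\lambda_0=\zeta$ and $\ab I(Q)\le L(Q)=\Delta(Q)+L^*$, inequality \eqref{eq:cover} holds for $i=0$.

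\textit{Inductive step.} Assume the claim at level $i$. Abbreviate $c=c_i$, $\lambda=\lambda_i$, and $\lambda'=\lambda_{i+1}$, so that
\begin{align}
\lambda\le\lambda'\le c\lambda.\label{eq:prices}
\end{align}

\textit{Step 1: A martingale of pieces.} We construct random pairs $(Q^t,\mu^t)$ for $t=0,\dots,T$, starting from $(Q^0,\mu^0)=(Q,\mu)$. Given $(Q^t,\mu^t)$, take the covers supplied by the induction hypothesis and define their \textit{gains}
\begin{align*}
\gamma_X&:=D(Q^t_X\|\mu^t_X)-\phi_X-\lambda\sigma_X,\\
\gamma_Y&:=D(Q^t_Y\|\mu^t_Y)-\phi_Y-\lambda\sigma_Y.
\end{align*}
If a gain is negative, replace that cover by the trivial one. This preserves \eqref{eq:cover} and makes the gain zero. Put $\gamma^t:=\max\{\gamma_X,\gamma_Y\}\ge0$. Since $\ab(\gamma_X+\gamma_Y)\le2\gamma^t$, the hypothesis gives
\begin{align}
&\ab\bigl[D(Q^t_X\|\mu^t_X)+D(Q^t_Y\|\mu^t_Y)\bigr]\notag\\
&\qquad\le cD(Q^t\|\mu^t)+\lambda\Delta(Q^t)+\zeta L^*+2\gamma^t.\label{eq:marg}
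\end{align}

If $\gamma^t=\gamma_X$, draw $(\pi,\nu)$ from the cover of $Q^t_X$ and set
\begin{align*}
Q^{t+1}:=\pi\,Q^t_{Y|X},\qquad\mu^{t+1}:=\nu\,\mu^t_{Y|X}.
\end{align*}
Otherwise do the same with $X$ and $Y$ exchanged. In either case $\mu^{t+1}$ arises from $\mu^t$ by a move of level $i$, so every $\mu^t$ belongs to $\cM_{i+1}(\mu)$.

Let $\sigma^t$ be the rate of the chosen cover, and let $\E_t$ denote expectation given the history up to time $t$. The definition of a cover and the chain rule give
\begin{align}
\E_tQ^{t+1}&=Q^t,\qquad\E_tD(Q^{t+1}\|Q^t)=\sigma^t,\label{eq:mart}\\
\E_tD(Q^{t+1}\|\mu^{t+1})&=D(Q^t\|\mu^t)-\gamma^t-\lambda\sigma^t.\label{eq:drop}
\end{align}
In particular, $Q^{t+1}\ll P$ and $Q^{t+1}\ll\mu^{t+1}$ with probability one, so the construction can continue.

Define
\begin{align*}
d_t&:=\E D(Q^t\|\mu^t),& s_t&:=\E D(Q^t\|Q),\\
g_t&:=\E\gamma^t,& G_t&:=g_0+\dots+g_{t-1},
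\end{align*}
with $G_0=0$. Equations \eqref{eq:comp} and \eqref{eq:mart} give $s_{t+1}=s_t+\E\sigma^t$. Together with \eqref{eq:drop}, this shows that
\begin{align}
d_t+\lambda s_t+G_t=d_0,\qquad0\le t\le T.\label{eq:budget}
\end{align}

\textit{Step 2: Covers at the higher price.} Since $\E Q^t=Q$, the pairs $(Q^t_X,\mu^t_X)$ and $(Q^t_Y,\mu^t_Y)$ are covers of $Q_X$ and $Q_Y$ from $\cM_{i+1}(\mu)$. Let $\Phi_t$ be the sum of their mismatches and $\Sigma_t$ the sum of their rates. For $t<T$, inequality \eqref{eq:marg} and Lemma~\ref{lem:mix} give
\begin{align*}
\ab\,\Phi_t&\le cd_t+\lambda\E\Delta(Q^t)+\zeta L^*+2g_t,\\
\ab\,\Sigma_t&=\Delta(Q)+s_t-\E\Delta(Q^t).
\end{align*}
Add $\lambda'$ times the second line to the first. The resulting term $(\lambda-\lambda')\E\Delta(Q^t)$ is nonpositive, because deficits are nonnegative. By \eqref{eq:prices}, \eqref{eq:budget}, and $c\ge1$,
\begin{align}
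&\ab(\Phi_t+\lambda'\Sigma_t)\notag\\
&\quad\le c(d_t+\lambda s_t)+2g_t+\lambda'\Delta(Q)+\zeta L^*\notag\\
&\quad\le cd_0+(2g_t-G_t)+\lambda'\Delta(Q)+\zeta L^*.\label{eq:almost}
\end{align}

\textit{Step 3: Choice of the time.} Some $t<T$ satisfies $2g_t-G_t\le\tau d_0$. Otherwise, for every $t<T$,
\begin{align*}
G_{t+1}+\tau d_0=G_t+g_t+\tau d_0>\tfrac32(G_t+\tau d_0).
\end{align*}
This would give $G_T>((3/2)^T-1)\tau d_0=d_0$, contrary to \eqref{eq:budget}. For such a $t$, inequality \eqref{eq:almost} yields \eqref{eq:cover} at level $i+1$, because $c_{i+1}=c+\tau$ and $d_0=D(Q\|\mu)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:MI}}\label{app:MI}
Let
\begin{align*}
\Gamma:=\ab D_\alpha(P\|\hat q_X\hat q_Y)-L^*\ge0.
\end{align*}
It is finite because the algorithm examines the marginals of $P$. We must show that $\Gamma\le\eps L^*$.

We apply Theorem~\ref{thm:cover} with $\zeta:=1/J$. By \eqref{eq:par}, $\tau\le\zeta/m$, and so $c_i\le1+2\zeta$ for $i\le m$. Also $(1+\zeta)^h\ge e^{h\zeta/2}\ge J$. Put $\Lambda_j:=\lambda_{(J+1-j)h}$ for $0\le j\le J$. Then
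\begin{align}
1\le\Lambda_{j+1}\le\zeta\Lambda_j,\qquad0\le j<J.\label{eq:Lambda}
\end{align}

\textit{Step 1: One round.} Let $j<J$, let $\mu\in\cR_j$, and let $Q$ satisfy $Q\ll P$ and $Q\ll\mu$. Take the covers of Theorem~\ref{thm:cover} at level $i_j$. With $\phi:=\phi_X+\phi_Y$ and $\sigma:=\sigma_X+\sigma_Y$,
\begin{align}
\ab(\phi+\Lambda_j\sigma)\le(1+2\zeta)D(Q\|\mu)+\Lambda_j\Delta(Q)+\zeta L^*.\label{eq:used}
\end{align}

Regard the cover of $Q_X$ as a random variable $U=(\pi^U,\nu^U)$ such that $X$ has law $\pi^U$ given $U$. Regard the cover of $Q_Y$ as $V=(\pi^V,\nu^V)$ in the same way. Join them in a Markov chain $U-X-Y-V$ with $(X,Y)\sim Q$. Then $I(U;X)=\sigma_X$, $I(V;Y)=\sigma_Y$, and
\begin{align}
I(UV;XY)=H(UV)-H(U|X)-H(V|Y)\le\sigma.\label{eq:UV}
\end{align}

Let $Q^+$ be the conditional law of $(X,Y)$ given $(U,V)$. We have $I(UV;X)+I(UV;Y)\ge\sigma$. Hence Lemma~\ref{lem:mix}, \eqref{eq:comp}, and \eqref{eq:UV} give
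\begin{align}
\E\Delta(Q^+)&\le\Delta(Q)+\alpha\sigma,\label{eq:newDelta}\\
\E D(Q^+\|P)&\le D(Q\|P)+\sigma.\label{eq:newP}
\end{align}
Next, $-\E\log\nu^U(X)=H(X)-\sigma_X+\phi_X$, and similarly for $Y$. Therefore
\begin{align}
\E D(Q^+\|\nu^U\nu^V)&=I(Q)+I(UV;XY)-\sigma+\phi\notag\\
&\le I(Q)+\phi.\label{eq:newprod}
\end{align}
Thus $Q^+$ is absolutely continuous with respect to both $P$ and $\nu^U\nu^V$, and $D_\alpha(P\|\nu^U\nu^V)$ is finite.

The algorithm examines the pair $(\nu^U,\nu^V)$ in round $j$. It follows that $\mu^+:=r[\nu^U,\nu^V]$ lies in $\cR_{j+1}$ and that $\ab D_\alpha(P\|\nu^U\nu^V)\ge L^*+\Gamma$. Substituting \eqref{eq:newP} and \eqref{eq:newprod} into \eqref{eq:AO}, we obtain
\begin{align}
\E D(Q^+\|\mu^+)\le\Delta(Q)+\alpha\sigma+\ab\phi-\Gamma.\label{eq:newD}
\end{align}
In particular, $Q^+\ll\mu^+$ with probability one.

By \eqref{eq:Lambda}, $1+\Lambda_{j+1}\le2\zeta\Lambda_j$. Also $2\zeta\alpha\le\ab$. Combining \eqref{eq:newDelta} and \eqref{eq:newD}, and then using \eqref{eq:used},
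\begin{align}
&\E\bigl[D(Q^+\|\mu^+)+\Lambda_{j+1}\Delta(Q^+)\bigr]\notag\\
&\le\ab\phi+2\zeta\Lambda_j\bigl(\Delta(Q)+\alpha\sigma\bigr)-\Gamma\notag\\
&\le\ab(\phi+\Lambda_j\sigma)+2\zeta\Lambda_j\Delta(Q)-\Gamma\notag\\
&\le(1+2\zeta)\bigl[D(Q\|\mu)+\Lambda_j\Delta(Q)\bigr]+\zeta L^*-\Gamma.\label{eq:round}
\end{align}

\textit{Step 2: Iteration.} Let $Q^*$ minimize $L$. Start from $(Q^*,P)$ and apply Step 1 successively for $j=0,\dots,J-1$. Let $\Psi_j\ge0$ be the expectation of $D(Q\|\mu)+\Lambda_j\Delta(Q)$ after $j$ rounds. Since $\Delta(Q^*)=0$,
\begin{align*}
\Psi_0=D(Q^*\|P)\le L^*/\alpha.
\end{align*}
Put $\kappa:=(1+2\zeta)^J\ge3$. Iterating \eqref{eq:round} gives
\begin{align*}
0\le\Psi_J\le\kappa\Psi_0-\frac{\kappa-1}{2\zeta}(\Gamma-\zeta L^*).
\end{align*}
Consequently,
\begin{align*}
\Gamma\le\zeta L^*+3\zeta\Psi_0\le\frac{4L^*}{\alpha J}\le\eps L^*.
\end{align*}

\textit{Step 3: Operation count.} Count the lists with repetitions. Then $|\cM_i(\mu)|\le N_i$, where $N_0=n+1$ and $N_{i+1}=(2N_i)^T$. Since $T\ge2$, we have $4N_{i+1}\le(4N_i)^T$, and hence $N_m\le(4n+4)^{T^m}$.

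Building a list of level $i+1$ requires at most $2(2N_i)^{T-1}=N_{i+1}/N_i$ lists of level $i$, together with $O(n^2N_{i+1})$ further operations. By induction, a list of level $i$ costs $O((i+1)n^2N_i)$ operations. Since $|\cR_j|\le N_m^{2j}$, the algorithm uses $O(mn^2N_m^{2J})$ operations, which is $n^{O(JT^m)}$. Finally, $m=O(J^2\log J)$ and $T=O(\log J)$ give the stated bound on $K$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}
Write $C:=\CLP$ and $\langle p,\ell\rangle:=\sum_xp(x)\ell(x)$. By \eqref{eq:k},
\begin{align*}
f(p):=\min_q\langle p,1-k_q\rangle=1-e^{-\rho\ILP(p,W)}.
\end{align*}
Let $p^*$ achieve the capacity, and put $f^*:=f(p^*)=1-e^{-\rho C}$.

Define $\hat I_t:=-\frac1\rho\log(1-f_t)$. By \eqref{eq:partial} and Theorem~\ref{thm:MI},
\begin{align}
\ILP(p_t,W)\le\hat I_t\le(1+\eps)\ILP(p_t,W).\label{eq:oracle}
\end{align}
This gives $\hat C\le(1+\eps)C$. Since $1-e^{-2z}\le2(1-e^{-z})$ for $z\ge0$, it also gives $f(p_t)\le f_t\le2f^*$.

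The first input is $p_1=u\ge p^*/M$, and the vectors $1-k_q$ are nonnegative. Hence $f_1\ge f^*/M$. If $f_1=0$, then $C=0$ and the output is correct. Assume now that $f_1>0$. Because $p_t(x)\ge\beta/M$,
\begin{align}
0\le\ell_t(x)\le\frac{Mf_t}{\beta}\le\frac{2Mf^*}{\beta}\le B\le\frac{4M^2f^*}{\beta}.\label{eq:width}
\end{align}

For any sequence of gain vectors in $[0,B]^M$, exponential weights with the step size $\theta$ in \eqref{eq:par2} satisfy \cite[Thm.~2.2]{CL}
\begin{align*}
\frac1N\sum_t\langle w_t,\ell_t\rangle\ge\frac1N\sum_t\langle p^*,\ell_t\rangle-B\sqrt{\frac{\log M}{2N}}.
\end{align*}
Each $\langle p^*,\ell_t\rangle$ is at least $f^*$. By \eqref{eq:par2} and \eqref{eq:width}, the subtracted term is at most $\beta f^*$. Since $f_t\ge(1-\beta)\langle w_t,\ell_t\rangle$, we conclude that $\max_tf_t\ge(1-2\beta)f^*$. Thus
\begin{align*}
e^{-\rho\hat C}\le e^{-\rho C}\bigl(1+2\beta(e^{\rho C}-1)\bigr).
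\end{align*}
By Proposition~\ref{prop:dual}, $e^{\rho C}-1\le\rho Ce^{\rho C}\le M\rho C$. The factor in parentheses is therefore at most $e^{\eps\rho C}$, and $\hat C\ge(1-\eps)C$. By \eqref{eq:oracle},
\begin{align*}
\ILP(\hat p,W)\ge\frac{\hat C}{1+\eps}\ge(1-2\eps)C.
\end{align*}
The algorithm makes $N=O(\eps^{-4}n^8\log n)$ calls to Algorithm~\ref{alg:MI}, and these dominate its cost. \hfill$\square$

\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
1) The map $q\mapsto(\sum_yW(y|x)^\alpha q(y)^{\ab})^{1/\ab}$ is concave, and $k_q(x)$ is its $\rho$th power. If $\alpha\ge1/2$, then $\rho\le1$ and $k_q(x)$ is concave in $q$. A random center in \eqref{eq:dual} can then be replaced by its mean. Since $k_q(x)=e^{-\rho D_\alpha(W(\cdot|x)\|q)}$,
\begin{align*}
\CLP=\min_q\max_xD_\alpha(W(\cdot|x)\|q).
\end{align*}
The right-hand side equals $C_\alpha$ \cite{Csiszar}.

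2) The upper bound follows by choosing $q_X=p_X$. For the lower bound, Proposition~\ref{prop:LP} and $\rho>1$ give
\begin{align*}
\rho\,\ILP(X;Y)=\min_Q\{D(Q\|P)+\rho I(Q)\}\ge I^{\mathrm{LP}}_{1/2}(X;Y).
\end{align*}
Maximize over $p_X$ and use part 1.

3) For every input, $\ILP(p_X,W)\le\min_{q_Y}D_\alpha(P\|p_Xq_Y)\le C_\alpha$. Hence $\CLP=C_\alpha$ if and only if some maximizer $p_X$ in \eqref{eq:Calpha} satisfies $L(Q)\ge\ab C_\alpha$ for all $Q\ll P$. Its minimizer $q_Y(y)\propto(\sum_xp_X(x)W(y|x)^\alpha)^{1/\alpha}$ is positive on the support of $P_Y$. So all terms in \eqref{eq:AO} are finite for $Q\ll P$ and $q_X=p_X$, and that identity becomes
\begin{align*}
L(Q)-\ab C_\alpha=D(Q\|r)-\ab\bigl[D(Q_X\|p_X)+D(Q_Y\|q_Y)\bigr].
\end{align*}
The right-hand side is nonnegative exactly when \eqref{eq:hyper} holds. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{LP} A.~Lapidoth and C.~Pfister, ``Two measures of dependence,'' \emph{Entropy}, vol.~21, no.~8, Art.~778, 2019.
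\bibitem{TH} M.~Tomamichel and M.~Hayashi, ``Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1064--1082, 2018.
\bibitem{Csiszar} I.~Csisz\'ar, ``Generalized cutoff rates and R\'enyi's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, pp.~26--34, 1995.
\bibitem{AM} G.~Aishwarya and M.~Madiman, ``Conditional R\'enyi entropy and the relationships between R\'enyi capacities,'' \emph{Entropy}, vol.~22, no.~5, Art.~526, 2020.
\bibitem{Arimoto} S.~Arimoto, ``Computation of random coding exponent functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~6, pp.~665--671, 1976.
\bibitem{CTL} C.-N.~Chu, W.-F.~Tseng, and Y.-H.~Li, ``Algorithms for computing the Petz-Augustin capacity,'' arXiv:2601.06492, 2026.
\bibitem{KKY} A.~Kamatsuka, K.~Kazama, and T.~Yoshida, ``Alternating optimization approach for computing $\alpha$-mutual information and $\alpha$-capacity,'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2404.10950.
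\bibitem{TWCL} C.-E.~Tsai, G.-R.~Wang, H.-C.~Cheng, and Y.-H.~Li, ``Linear convergence in Hilbert's projective metric for computing Augustin information and a R\'enyi information measure,'' arXiv:2409.02640, 2024.
\bibitem{Burri} L.~Burri, ``Alternating minimization for computing doubly minimized Petz R\'enyi mutual information,'' arXiv:2507.05205, 2025.
\bibitem{BV} A.~Bhaskara and A.~Vijayaraghavan, ``Approximating matrix $p$-norms,'' in \emph{Proc. ACM-SIAM SODA}, 2011.
\bibitem{GHT} A.~Gautier, M.~Hein, and F.~Tudisco, ``Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains,'' arXiv:2002.02447, 2020.
\bibitem{ABH} P.~Anderson, A.~Bakshi, and S.~B.~Hopkins, ``Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding,'' arXiv:2604.22699, 2026.
\bibitem{BGGLT} V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee, and M.~Tulsiani, ``Inapproximability of matrix $p\to q$ norms,'' arXiv:1802.07425, 2018.
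\bibitem{HT} S.~B.~Hopkins and S.~Tiegel, ``Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications,'' arXiv:2605.25303, 2026.
\bibitem{BRS} B.~Barak, P.~Raghavendra, and D.~Steurer, ``Rounding semidefinite programming hierarchies via global correlation,'' in \emph{Proc. IEEE FOCS}, 2011.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.
\bibitem{BKS} B.~Barak, J.~A.~Kelner, and D.~Steurer, ``Rounding sum-of-squares relaxations,'' in \emph{Proc. ACM STOC}, 2014.
\bibitem{BCCFV} A.~Bhaskara, M.~Charikar, E.~Chlamtac, U.~Feige, and A.~Vijayaraghavan, ``Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{AG} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, no.~6, pp.~925--939, 1976.
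\bibitem{Nair} C.~Nair, ``Equivalent formulations of hypercontractivity using information measures,'' in \emph{Proc. Int. Zurich Seminar on Communications}, 2014.
\bibitem{FS} Y.~Freund and R.~E.~Schapire, ``Adaptive game playing using multiplicative weights,'' \emph{Games Econ. Behav.}, vol.~29, pp.~79--103, 1999.
\bibitem{Bonami} A.~Bonami, ``\'Etude des coefficients de Fourier des fonctions de $L^p(G)$,'' \emph{Ann. Inst. Fourier}, vol.~20, no.~2, pp.~335--402, 1970.
\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\end{thebibliography}
\end{document}
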